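# Size-constrained 2-clustering in the Manhattan plane in optimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $n$ points in the plane can be split into two clusters of prescribed sizes, minimizing the sum of the $\ell_1$-distances from the centroids, in $O(n\log n)$ time and $O(n)$ space. The best published bound was $O(n^2\log n)$, even for a single size. The new bound is optimal for algebraic computation trees, already for clusters of equal size. We also prove that, under the 3-uniform hyperclique hypothesis, the same problem *without* the size constraint cannot be solved in $O(n^{1.04})$ time. Under this hypothesis, therefore, prescribing the sizes makes the problem polynomially easier.

**Keywords:** clustering, cluster size constraints, Manhattan distance, 2-median, lower bounds.

## 1 Introduction

In distance clustering a set of points is divided into groups so that each point is close to the centroid of its group. Measuring closeness by the $\ell_1$-norm gives the rectilinear median problem, which is NP-hard in the plane when the number of clusters is part of the input [17]. The case of two clusters has a special role, as the basic step of divisive hierarchical methods.

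Applications often prescribe how many points each cluster receives [6]. The complexity of such constraints is studied in [5, 12]. In particular, size-constrained 2-clustering is polynomial on the line for the usual norms, and NP-hard in arbitrary dimension for the $\ell_p$-norms with $p>1$.

For the Manhattan plane, Bertoni, Goldwurm, Lin and Pini [4] gave an $O(n^3\log n)$ algorithm, which Lin, Bertoni and Goldwurm [15] improved to $O(n^2\log n)$. Both algorithms treat all sizes together, so they also solve the unconstrained problem. We know of no better published bound for a single size. By contrast, one size can be handled in $O(n^{4/3}\log^2 n)$ time for squared Euclidean distances [15]. The unconstrained Manhattan problem has also been studied on meshes [13].

Here we determine the complexity of the size-constrained problem. For any prescribed size, we solve it deterministically in $O(n\log n)$ time and $O(n)$ space (Theorem 2). We prove a matching lower bound for algebraic computation trees (Theorem 3).

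The algorithm does not enumerate separating curves. Once the sizes are known, so is the rank of each median within its cluster. We use this to reduce the four coordinates of the centroids to two integer parameters, which can be optimized by a monotone search.

We then show that knowing the sizes matters. Finding a four-term arithmetic progression of minimum weight reduces in linear time to the unconstrained problem (Theorem 4). We deduce that the unconstrained problem, and hence the problem of treating all sizes together, has no $O(n^{1.04})$ algorithm under the 3-uniform hyperclique hypothesis of [16] (Theorem 5). We do not use the 3SUM or $(\min,+)$-convolution hypotheses, which were recently refuted [2].

## 2 Problem definition

Let $X$ be a collection of $n$ points of $\mathbb R^2$, with repetitions allowed, and let $\|\cdot\|$ denote the $\ell_1$-norm. The *weight* of a nonempty cluster $A\subseteq X$ is

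$$W(A)=\min_{\alpha\in\mathbb R^2}\sum_{p\in A}\|p-\alpha\|.$$

A minimizer is called a *centroid*. The centroids are the points whose coordinates are medians of the corresponding coordinates in $A$. A partition $(A,B)$ of $X$ has weight $W(A,B)=W(A)+W(B)$. We keep the problem names of [4].

**Definition 1 (2-SCC-2).** *Given $X$ and an integer $m$ with $1\le m<n$, find a partition $(A,B)$ of minimum weight with $|A|=m$.*

**Definition 2 (2-Clustering).** *Given $X$, find a partition of minimum weight into two nonempty clusters.*

The *full version* of 2-SCC-2 asks for the optimum for every $m$, and so it also solves 2-Clustering.

Our algorithm only adds, subtracts and compares coordinates, at unit cost. In Sections 3–5 we make two assumptions.

First, the abscissae are distinct, and so are the ordinates. To obtain this, add $(i\eta,i\eta)$ to the $i$-th point and treat $\eta$ as a positive infinitesimal. This costs a constant factor. By continuity, a partition that is optimal for all small $\eta>0$ is optimal for $\eta=0$.

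Second, $2\le m\le n-2$. Otherwise there are only $n$ partitions, and formula (1) below evaluates them all from sorted prefix sums.

## 3 Separation results

In this section we describe two families of partitions that together contain an optimal solution, up to symmetry. Set

$$m'=n-m,\qquad h=\lceil m/2\rceil,\qquad h'=\lceil m'/2\rceil .$$

For $p=(x,y)$ let $w(p)=x+y$, and for $S\subseteq X$ let $w(S)=\sum_{p\in S}w(p)$. We also define:

- $L_x(S)$, the sum of the $\lfloor m/2\rfloor$ smallest abscissae in $S$ plus the sum of the $h$ smallest;
- $R_x(S)$, the sum of the $\lfloor m'/2\rfloor$ largest abscissae in $S$ plus the sum of the $h'$ largest.

The quantities $L_y(S)$ and $R_y(S)$ are defined likewise on ordinates. The numbers of summands depend on $m$ and $m'$, not on $|S|$.

**Proposition 1.** *If $|A|=m$ and $B=X\setminus A$, then*

$$W(A,B)=2w(A)-w(X)-L_x(A)-L_y(A)+R_x(B)+R_y(B).\tag{1}$$

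*Proof.* The total distance of $m$ reals from a median is the sum of the $\lfloor m/2\rfloor$ largest minus the sum of the $\lfloor m/2\rfloor$ smallest [4, Proposition 1]. The first sum is the sum of all $m$ numbers minus the sum of the $h$ smallest. Hence $W(A)=w(A)-L_x(A)-L_y(A)$. Symmetrically, $W(B)=R_x(B)+R_y(B)-w(B)$. □

Enlarging a set can only decrease $L_x$ and increase $R_x$, so

$$-L_x(A)\le -L_x(S)\ \text{ if }A\subseteq S,\qquad R_x(B)\le R_x(S)\ \text{ if }B\subseteq S.\tag{2}$$

The first relation is an equality if the $h$ leftmost points of $S$ are in $A$. The second is an equality if the $h'$ rightmost points of $S$ are in $B$. The same facts hold for ordinates.

We also need the exchange argument of [4], in the following form.

**Lemma 1 (Swapping Lemma).** *Let $(A,B)$ be an optimal solution of 2-SCC-2, with centroids $\alpha,\beta$, and let $\Delta(p)=\|p-\alpha\|-\|p-\beta\|$. Then $\Delta(p)\le\Delta(q)$ for all $p\in A$ and $q\in B$. Every set of $m$ points with the same sum of $\Delta$ as $A$ also gives an optimal solution.*

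*Proof.* For $|A'|=m$ we have

$$W(A',X\setminus A')\le\sum_{p\in X}\|p-\beta\|+\sum_{p\in A'}\Delta(p),$$

with equality for $A'=A$. Both claims follow from optimality. □

We now define the two families, starting with the sets they use.

- For $0\le i\le m-h$, let $T_i$ be the $h'+i$ highest points of $X$. Let $P_i$ be the $i$ leftmost points of $T_i$, and let $Q_i=T_i\setminus P_i$.
- For $0\le k\le m'-h'$, let $T'_k$ be the $h+k$ lowest points of $X$, and let $P'_k$ be the $h$ leftmost points of $T'_k$.
- For $h\le i\le n$, let $X_i$ be the $i$ leftmost points of $X$, and let $G_i$ be the $h$ lowest points of $X_i$.

The sets $X^+=T_{m-h}$ and $X^-=T'_{m'-h'}$ partition $X$, since their sizes add up to $n$. Thus $T_i$ and $T'_k$ are always disjoint. Put

$$\begin{aligned}
\varphi(i)&=2w(P_i)+R_y(Q_i)-L_x(X\setminus Q_i), &\qquad \varphi'(i)&=2w(G_i)-L_x(G_i),\\
\psi(k)&=2w(P'_k)-L_y(P'_k)+R_x(X\setminus P'_k), & \psi'(k)&=-L_y(X_k).
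\end{aligned}$$

**Definition 3 (Strip configuration).** *A strip configuration consists of indices $0\le i\le m-h$ and $0\le k\le m'-h'$, and a set $Y\subseteq X\setminus(T_i\cup T'_k)$ of $m-h-i$ points. Its cluster is $A=P_i\cup P'_k\cup Y$, and its value is*

$$\varphi(i)+\psi(k)+2w(Y)-w(X).$$

**Definition 4 (Corner configuration).** *A corner configuration consists of indices $h\le i\le k\le n$ and a set $Y\subseteq X_k\setminus X_i$ of $m-h$ points. Its cluster is $A=G_i\cup Y$, and its value is*

$$\varphi'(i)+\psi'(k)+2w(Y)+R_x(X)+R_y(X)-w(X).$$

An *image* of an instance is obtained by applying one of the eight maps $(x,y)\mapsto(\pm x,\pm y)$, $(\pm y,\pm x)$, and possibly exchanging $m$ with $m'$. The sixteen images have corresponding solutions of equal weight.

**Theorem 1 (Configuration Theorem).** *The value of a configuration with cluster $A$ is at least $W(A,X\setminus A)$. Moreover, some image of the instance has a configuration whose value is the optimal weight.*

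*Proof.* Let $B=X\setminus A$. In a strip configuration, $Q_i$ consists of the $h'$ highest points of $B$, and $P'_k$ of the $h$ lowest points of $A$. Also $A\subseteq X\setminus Q_i$ and $B\subseteq X\setminus P'_k$. In a corner configuration, $G_i$ consists of the $h$ leftmost points of $A$, while $A\subseteq X_k$ and $B\subseteq X$. In both cases (1) and (2) give the first claim.

For the second claim, let $(A,B)$ be optimal. Let $a_1,a_2$ be the $h$-th smallest abscissa and ordinate in $A$. Let $b_1,b_2$ be the $h'$-th largest abscissa and ordinate in $B$. Then $\alpha=(a_1,a_2)$ and $\beta=(b_1,b_2)$ are centroids, and:

(∗) each of the half-planes $x\le a_1$ and $y\le a_2$ contains exactly $h$ points of $A$, and each of $x\ge b_1$ and $y\ge b_2$ contains exactly $h'$ points of $B$.

If $a_1>b_1$, every median abscissa of $A$ exceeds every median abscissa of $B$, and a reflection reverses this order. The same holds for ordinates. So we may assume $a_1<b_1$ and $a_2<b_2$. Exchanging the axes if needed, we may also assume $a_1+b_2\le b_1+a_2$.

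For $p=(x,y)$, let $\bar x$ be the point of $[a_1,b_1]$ nearest to $x$, and let $\bar y$ be the point of $[a_2,b_2]$ nearest to $y$. Put $s(p)=\bar x+\bar y$. Then $\Delta(p)=2s(p)-(a_1+a_2+b_1+b_2)$. By Lemma 1 there is a number $t$ with

$$s(p)\le t\le s(q)\qquad\text{for all }p\in A,\ q\in B.\tag{3}$$

Consider the symmetry that sends $p$ to $-p$ and exchanges $A$ with $B$. It replaces $(\alpha,\beta,t)$ by $(-\beta,-\alpha,-t)$ and preserves our assumptions. It turns the case $t>b_1+a_2$ into the case $t<a_1+b_2$. Two cases remain.

*Case 1: $t<a_1+b_2$.* Every point with $x\ge b_1$ or $y\ge b_2$ has $s>t$ and lies in $B$. By (∗), $R_x(B)=R_x(X)$ and $R_y(B)=R_y(X)$.

Since $m\ge2$, some point of $A$ has $x>a_1$, so $t>a_1+a_2$. Therefore

$$a_2<t-a_1<b_2,\qquad a_1<t-a_2<b_1.$$

Let $X_i$ be the set of points with $x\le a_1$. On this set $s=a_1+\bar y$. By (3), its $h$ points in $A$ have $y\le t-a_1$, and its points in $B$ have $y\ge t-a_1$. Hence $A\cap X_i=G_i$.

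Let $k\ge i$ be the least index with $A\subseteq X_k$. By (3), all points of $A$ have $x\le t-a_2$, while the points of $B$ with $y\le a_2$ have $x\ge t-a_2$. The latter points are therefore outside $X_k$. So the $h$ lowest points of $X_k$ lie in $A$, and $L_y(A)=L_y(X_k)$. The corner configuration $(i,k,A\setminus G_i)$ has value $W(A,B)$.

*Case 2: $a_1+b_2\le t\le b_1+a_2$.* The function $s$ is constant on each of the quadrants

$$\{x\le a_1,\ y\ge b_2\},\qquad \{x\ge b_1,\ y\le a_2\},$$

so a quadrant may be shared by the two clusters. Within each of them, redistribute the points so that $A$ receives the leftmost ones, keeping their number unchanged. This preserves (∗) and (3), and it preserves optimality by Lemma 1.

The half-plane $y\ge b_2$ contains $h'$ points of $B$ and some number $i\le m-h$ of points of $A$. These points form $T_i$. Suppose that $q\in B\cap T_i$ lies to the left of $p\in A\cap T_i$. Then $s(q)\le s(p)$, so both values equal $t$ by (3). Thus the two abscissae are both at most $a_1$ or both at least $b_1$. The redistribution excludes the first alternative. The second gives $t=b_1+b_2>b_1+a_2$, which is also impossible. Hence $A\cap T_i=P_i$.

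A point of $B$ with $x\le a_1$ satisfies $a_1+\bar y\ge t\ge a_1+b_2$, so it belongs to $Q_i$. By (∗), the $h$ leftmost points of $X\setminus Q_i$ therefore lie in $A$. This gives $L_x(A)=L_x(X\setminus Q_i)$.

By the symmetry above, the points with $y\le a_2$ form a set $T'_k$ with $A\cap T'_k=P'_k$ and $R_x(B)=R_x(X\setminus P'_k)$. The strip configuration $(i,k,A\setminus(P_i\cup P'_k))$ has value $W(A,B)$. □

## 4 Two selection problems

Optimizing over configurations leads to two problems on sequences. We solve them with known tools: divide and conquer on monotone matrices [1], and a shallow cutting of the kind used for range selection in [14]. Close variants, solved through the same monotonicity, appear as the contest tasks *Holiday* (IOI 2014) and *Cake 3* (JOI 2019). We give full proofs because we need $O(N\log N)$ time together with linear space.

**Lemma 2 (Prefix selection).** *Let $v_1,\dots,v_N$ and $\pi_0,\dots,\pi_N$ be reals. For $j\le i$, let $\Sigma(j,i)$ be the sum of the $j$ smallest among $v_1,\dots,v_i$. All the numbers*

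$$E(j)=\min_{j\le i\le N}\big(\pi_i+\Sigma(j,i)\big),\qquad 0\le j\le N,$$

*and a minimizer for each can be computed in $O(N\log N)$ time and $O(N)$ space.*

*Proof.* Let $I(j)$ be the least minimizer for $j$. The difference $\Sigma(j+1,i)-\Sigma(j,i)$ is the $(j+1)$-th smallest of $v_1,\dots,v_i$, which is nonincreasing in $i$. An index $i$ with $j+1\le i<I(j)$ is strictly worse than $I(j)$ for $j$, and hence also for $j+1$. Thus $I$ is nondecreasing.

We compute $I$ in $O(\log N)$ rounds, starting from the sentinels $I(-1)=0$ and $I(N+1)=N$. In a round, take the middle element $j$ of each maximal interval of unresolved arguments. If $j^-$ and $j^+$ are the resolved arguments adjacent to that interval, evaluate $\Sigma(j,i)$ for

$$\max(j,I(j^-))\le i\le I(j^+).$$

The pairs $(j,i)$ of one round form a chain, monotone in both coordinates. They can all be visited from $(N,N)$ by at most $2N$ unit decrements, keeping $j\le i$.

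Sort the values once, breaking ties by index. During a round, keep $v_1,\dots,v_i$ in a sorted doubly linked list. Also keep the sum $\Sigma(j,i)$ and a pointer to the $j$-th element, or to a head node if $j=0$.

- To decrease $j$, subtract the pointed value and move the pointer back.
- To decrease $i>j$, compare the rank of $v_i$ with that of the pointed element. If $v_i$ is not after the pointer, advance the pointer, add the new pointed value and subtract $v_i$. Then, in either case, unlink $v_i$.

Each step takes constant time, so a round takes $O(N)$ time. □

**Lemma 3 (Interval selection).** *Let $v_1,\dots,v_N$ be reals and let $1\le r\le N$. Let $\pi$ be nonincreasing and $\rho$ nondecreasing on $\{1,\dots,N\}$. A set $Y$ of $r$ positions minimizing*

$$\pi(\min Y)+\rho(\max Y)+\sum_{e\in Y}v_e$$

*can be found in $O(N\log N)$ time and $O(N)$ space.*

*Proof.* First suppose $N\le6r$. For every $Y$, the interval $[\min Y,\max Y]$ contains a multiple $c$ of $r$, and there are at most six choices for $c$. For each choice apply Lemma 2 twice:

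- to $v_c,v_{c-1},\dots,v_1$, with penalty $\pi(e)$ on the prefix ending at $v_e$, obtaining $E_1(j)$ for $j\ge1$;
- to $v_{c+1},\dots,v_N$, with penalty $\rho(c+i)$ on the prefix of length $i\ge0$, obtaining $E_2(j)$ for $j\ge0$.

Minimize $E_1(j)+E_2(r-j)$ over the $j$ for which both terms are defined. The minimum is at most the cost of every $Y$ with $\min Y\le c\le\max Y$. By the monotonicity of $\pi$ and $\rho$, it is at least the cost of the set it selects. So the best choice of $c$ gives an optimal set.

For general $N$, we produce $O(N/r)$ subsequences of length at most $6r$, one of which contains an optimal set. Insert the positions $e$, in increasing lexicographic order of $(v_e,e)$, into a list sorted by position. The list is divided into groups of consecutive elements, and initially there is one group. A new element joins the group of its predecessor, or the first group if it has no predecessor.

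When a group reaches $2r$ elements, output its union with its adjacent groups, and then split it in half. At the end, output the same union for every group. There are $O(N/r)$ outputs, each of size at most $6r$. With a balanced search tree the process takes $O(N\log N)$ time.

Take an optimal $Y$ and replace it by the first $r$ positions of $[\min Y,\max Y]$ to be inserted. This does not increase its cost. When the last of these positions is inserted, they are consecutive in the list. If there are several groups, each has at least $r$ elements. Hence $Y$ lies in one group or in two adjacent groups. These groups only grow, and remain adjacent, until one of them is split or the process ends. At that moment some output contains $Y$.

It remains to apply the first part to every output, in $O(N\log N)$ total time. □

## 5 Main algorithm

We first tabulate the four functions of Section 3, and then optimize over each family of configurations.

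**Lemma 4.** *All values of $\varphi,\psi,\varphi',\psi'$ can be computed in $O(n\log n)$ time and $O(n)$ space.*

*Proof.* The set $T_{i+1}$ is $T_i$ plus one point $p$. To obtain $Q_{i+1}$ and $P_{i+1}$, insert $p$ into $Q_i$ and move the leftmost point of the result to $P_i$. Thus $P_i$, $Q_i$ and $X\setminus Q_i$ change by $O(1)$ points per step. The same holds for $P'_k$, its complement, $G_i$ and $X_k$.

Store each set in two red-black trees, ordered by $x$ and by $y$. Each node holds the size and the coordinate sums of its subtree [8]. An update, or an evaluation of $w$, $L_x$, $L_y$, $R_x$ or $R_y$, takes $O(\log n)$ time. □

*Strip configurations.* The set $X^+\setminus T_i$ has $m-h-i=|Y|$ points. So if $Y$ omits $j$ of them, it contains exactly $j$ points of $X^-\setminus T'_k$. This number $j$ is the only link between the upper and lower halves. Define

$$\begin{aligned}
E^+(j)&=\min\{\varphi(i)+2w(X^+\setminus T_i)-2w(Z)\ :\ Z\subseteq X^+\setminus T_i,\ |Z|=j\},\\
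E^-(j)&=\min\{\psi(k)+2w(Z)\ :\ Z\subseteq X^-\setminus T'_k,\ |Z|=j\},
\end{aligned}$$

where the minima range over $(i,Z)$ and $(k,Z)$. The least value of a strip configuration is

$$\min_{0\le j\le\min(m-h,\,m'-h')}\big(E^+(j)+E^-(j)\big)-w(X).\tag{4}$$

The sets $X^+\setminus T_i$ are the prefixes of $X^+\setminus T_0$ in increasing order of $y$. The sets $X^-\setminus T'_k$ are the prefixes of $X^-\setminus T'_0$ in decreasing order of $y$. Hence Lemma 2 computes $E^+$ and $E^-$, with values $-2w(p)$ and $2w(p)$ respectively.

*Corner configurations.* Number the points $p_1,\dots,p_n$ from left to right. On the positions $h<e\le n$ put

$$v_e=2w(p_e),\qquad \pi(e)=\min_{h\le i<e}\varphi'(i),\qquad \rho(e)=\psi'(e),\qquad r=m-h.\tag{5}$$

Here $r\ge1$, $\pi$ is nonincreasing, and $\rho$ is nondecreasing by (2). For a fixed $Y$, the best indices $i$ and $k$ contribute $\pi(\min Y)+\rho(\max Y)$. So Lemma 3 finds a corner configuration of least value.

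The complete procedure is the following.

```
Procedure Biclustering(X, m)
begin
    for each of the 16 images of (X, m) do
        tabulate φ, ψ, φ', ψ'                   (Lemma 4)
        compute E+ and E-                       (Lemma 2)
        find a best strip configuration by (4)
        find a best corner configuration by (5) (Lemma 3)
    choose a configuration of least value among those found
    return its partition, mapped back to (X, m)
end
```

**Theorem 2.** *For every prescribed size $m$, the 2-SCC-2 problem under $\ell_1$-norm can be solved deterministically in $O(n\log n)$ time and $O(n)$ space.*

*Proof.* By Theorem 1, the least value found equals the optimal weight, and the returned partition has at most this weight. The resource bounds follow from Lemmas 2–4. The cluster is recovered from the stored minimizers by sorting. □

The same bounds hold under $\ell_\infty$-norm, by the isometry $(x,y)\mapsto\big(\frac{x+y}2,\frac{x-y}2\big)$. Moreover, a complete divisive hierarchy, with an optimal balanced split at every node, can be built in $O(n\log^2n)$ time.

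## 6 Optimality of the algorithm

Both of our lower bounds use the following layout. Let $K$ be a positive integer, and set $D=10K$, $\alpha_0=(-2D,-D)$ and $\beta_0=(2D,D)$. Define the boxes

$$\Omega_\alpha=\alpha_0+[-K,K]^2,\qquad \Omega_\beta=\beta_0+\{0\}\times[-K,K].$$

For $\alpha=\alpha_0+(c,a)\in\Omega_\alpha$ and $\beta=\beta_0+(0,b)\in\Omega_\beta$, put

$$u=\tfrac12(c-a+b),\qquad v=\tfrac12(c+a-b),\qquad t=\tfrac12(c+a+b).$$

Equivalently, $a=t-u$, $b=t-v$ and $c=u+v$. A *middle point* is a point of one of the following three forms, with $|\zeta|\le K$:

$$\begin{array}{c|c|c|c}
p&\|p-\alpha\|&\|p-\beta\|&\text{smaller distance}\\\hline
(D+\zeta,-2D)&4D+\zeta-c+a&4D-\zeta+b&4D+\frac{a+b-c}2-|u-\zeta|\\
(-D+\zeta,2D)&4D+\zeta-c-a&4D-\zeta-b&4D-\frac{a+b+c}2-|v-\zeta|\\
(\zeta,0)&3D+\zeta-c-a&3D-\zeta+b&3D+\frac{b-a-c}2-|t-\zeta|
\end{array}\tag{6}$$

The *anchors* are the four points $\alpha_0\pm(K,K)$ and $\beta_0\pm(0,K)$. When each is served by a centre in its own box, their total cost is the constant $6K$.

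**Lemma 5 (Anchoring Lemma).** *Let $X$ consist of $M\ge1$ points, each a middle point or a point of one of the boxes, together with $J\ge30M$ copies of each anchor. Consider 2-Clustering or, if $n$ is even and the boxes hold equally many points, 2-SCC-2 with $m=n/2$. Up to exchanging the clusters, an optimal solution has its centroids in $\Omega_\alpha$ and $\Omega_\beta$, and assigns the points of each box to the centroid in that box.*

*Proof.* A feasible assignment of this kind, with any centres in the boxes, costs at most $6KJ+50KM<8KJ$. Each box holds $2J$ anchors. So an optimal solution has one centroid $\alpha$ within distance $4K$ of $\Omega_\alpha$, and the other, $\beta$, within $4K$ of $\Omega_\beta$.

Then $\|\alpha-\alpha_0\|+\|\beta-\beta_0\|\le11K$. It follows that $\Delta(p)=\|p-\alpha\|-\|p-\beta\|$ is below $-40K$ on $\Omega_\alpha$, above $40K$ on $\Omega_\beta$, and at most $13K$ in absolute value on middle points. The claimed assignment follows from Lemma 1 in the constrained case, and from assignment to a nearest centroid in the other.

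If $\alpha$ is at distance $\delta>0$ from $\Omega_\alpha$, moving it to the nearest point of the box saves $2J\delta$ on the anchors and loses at most $M\delta$ elsewhere. Hence $\alpha\in\Omega_\alpha$, and likewise $\beta\in\Omega_\beta$. □

We use Ben-Or's theorem [3]: an algebraic computation tree deciding membership in a subset of $\mathbb R^N$ with $C$ connected components has depth $\Omega(\log C)-O(N)$.

**Theorem 3.** *For $n$ divisible by 4, every algebraic computation tree that solves 2-SCC-2 under $\ell_1$-norm with $m=n/2$ has depth $\Omega(n\log n)$.*

*Proof.* Let $N=\lfloor n/968\rfloor$ and $K=N+1$, and let $y\in[-K,K]^N$. For each $i=1,\dots,N$, take the two points $\alpha_0+(\pm K,y_i)$ and two copies of each of $\beta_0$, $(D-i,-2D)$ and $(0,0)$. Complete these $M=8N$ points with $J=(n-M)/4\ge30M$ copies of each anchor.

By Lemma 5, each cluster receives $2N$ middle points. The cluster of $\beta$ also contains $2N$ copies of $\beta_0$, so we may take $b=0$. By (6), $\Delta$ then equals $a-c-2i$ at $(D-i,-2D)$ and $-a-c$ at the origin. The $2N$ smallest values of $\Delta$ on the middle points have sum

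$$2\sum_i\min(a-c-2i,\,-a-c)=-2\sum_i\big(c+i+|a-i|\big).$$

The pair $\alpha_0+(\pm K,y_i)$ costs $2K+2|a-y_i|$. Minimizing over $c$, we find that the optimal weight is a constant independent of $y$ plus $2\gamma(y)$, where

$$\gamma(y)=\min_{|a|\le K}\sum_i\big(|a-y_i|-|a-i|\big).$$

The weight of a given partition is computable in linear time by median selection. So with $O(n)$ further operations, the tree decides whether $y\in[-K,K]^N$, $\gamma(y)\ge0$ and $\sum y_i^2=\sum i^2$.

Since $\int_{-K}^K|a-y_i|\,da=K^2+y_i^2$, these conditions force $\sum|a-y_i|=\sum|a-i|$ on all of $[-K,K]$. Comparing breakpoints, they hold exactly when $y$ is a permutation of $(1,\dots,N)$. This set has $N!$ components, and Ben-Or's theorem applies. □

## 7 Removing the size constraint

By a *progression* we mean four integers $z_l=z_0+l\delta$, $l=0,1,2,3$, where $\delta$ is any integer. Detecting four-term progressions was proposed as a source of hardness in [10]. We use a weighted version.

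**Definition 5 (Minimum Progression).** *Given $\omega_0,\dots,\omega_3:\{0,\dots,N-1\}\to\{0,\dots,U\}$, with $U\ge1$, compute the minimum $\mu$ of $\sum_l\omega_l(z_l)$ over the progressions contained in $\{0,\dots,N-1\}$.*

**Theorem 4.** *Minimum Progression reduces in $O(N)$ time to one instance of 2-Clustering under $\ell_1$-norm, with $O(N)$ points of the plane whose coordinates are integers of absolute value $O(NU)$.*

*Proof.* We first describe the objective functions that the layout of Section 6 can produce. The pairs

$$\alpha_0+(\zeta,\pm K),\qquad \alpha_0+(\pm K,\zeta),\qquad \text{two copies of }\beta_0+(0,\zeta)$$

cost $2|c-\zeta|$, $2|a-\zeta|$ and $2|b-\zeta|$, up to constants. With $\zeta=\pm K$ they give the linear terms $\pm2c$, $\pm2a$ and $\pm2b$. By (6), three such pairs cancel the linear part of four copies of a middle point. Thus, for $|\zeta|\le K$, each of the terms

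$$4|a-\zeta|,\quad4|b-\zeta|,\quad4|c-\zeta|,\quad-4|u-\zeta|,\quad-4|v-\zeta|,\quad-4|t-\zeta|\tag{7}$$

is produced by at most ten points, up to a known constant. By Lemma 5, minimizing a sum of $O(N)$ such terms over $(a,b,c)\in[-K,K]^3$ reduces to 2-Clustering of $O(N)$ points.

Now set $K=4N$, $H=4U+1$ and $\varepsilon=1/(200H)$. For a function $\theta$ from the integers of $[-K,K]$ to $\{0,\dots,H\}$, define

$$f_\theta(z)=\max_i\Big(2iz-i^2+\tfrac12|z-i|+\varepsilon\theta(i)\Big),\qquad g_\theta(z)=\max_i\big(2iz-i^2-\varepsilon\theta(i)\big).$$

Write $d_i=\varepsilon(\theta(i)-\theta(i-1))$, so that $|d_i|\le1/200$. The slope of $g_\theta$ rises from $-2K$ to $2K$ in steps of 2, at the points $i-\frac12+\frac12d_i$. The slope of $2f_\theta$ rises from $-4K-1$ to $4K+1$ in steps of 2, at the integers of $[-K,K]$ and at the points $i-\frac12-d_i$. So, up to a constant, each of $g_\theta$ and $2f_\theta$ is the sum of $|z-\zeta|$ over its $O(N)$ breakpoints $\zeta$.

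The definitions also give

$$\begin{aligned}
z^2-g_\theta(z)&=\min_i\big((z-i)^2+\varepsilon\theta(i)\big),\\
f_\theta(z)-z^2&\ge\varepsilon\theta(i)\qquad\text{if }|z-i|\le\tfrac12 .
\end{aligned}\tag{8}$$

At an integer $z=i\in[-K,K]$, both left-hand sides equal $\varepsilon\theta(i)$.

For $0\le i<N$ put

$$\theta_u(i)=\omega_0(i),\quad\theta_b(3i)=\omega_1(i),\quad\theta_a(3i)=\omega_2(i),\quad\theta_v(i)=\omega_3(i),$$

and let these four functions equal $H$ elsewhere. Writing $0$ for the zero function, consider

$$F=2f_{\theta_a}(a)+2f_{\theta_b}(b)+4f_0(c)-2g_{\theta_u}(u)-2g_{\theta_v}(v)-3g_0(t).$$

Up to a known constant, $4F$ is a sum of $O(N)$ terms (7). It therefore suffices to prove that $\min F=2\varepsilon\mu$.

The key identity is

$$2a^2+2b^2+4c^2-2u^2-2v^2-3t^2=(t-2u-2v)^2.$$

It writes $F$ as $(t-2u-2v)^2$ plus six nonnegative terms of the forms in (8), with coefficients $2,2,4,2,2,3$.

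Given a progression, take $u=z_0$, $v=z_3$ and $t=2u+2v$. Then $b=3z_1$ and $a=3z_2$, and all six variables are integers in $[0,K]$. Hence $F=2\varepsilon\sum_l\omega_l(z_l)$. This shows that $\min F\le2\varepsilon\mu<1/100$.

Conversely, suppose $F<1/100$. Let $i,k,\tau$ attain the minima in (8) for $u,v,t$. Each of $|u-i|$, $|v-k|$, $|t-\tau|$ and $|t-2u-2v|$ is below $1/10$. This forces $\tau=2i+2k$. So $b$ and $a$ are within $1/5$ of $2i+k$ and $i+2k$, and (8) gives

$$F\ge2\varepsilon\big(\theta_u(i)+\theta_b(2i+k)+\theta_a(i+2k)+\theta_v(k)\big).$$

The sum in parentheses is either at least $H>\mu$ or the weight of the progression $\big(i,\frac{2i+k}3,\frac{i+2k}3,k\big)$. Thus $F\ge2\varepsilon\mu$.

All coordinates are multiples of $\varepsilon/2$ of absolute value $O(N)$. Scaling by $2/\varepsilon$ completes the proof. □

*Remark 1.* With $\omega_3=0$, Minimum Progression can test whether one sequence bounds the $(\max,+)$-convolution of two others: place the indices $i$, $i+j$ and $j$ at positions $2i$, $i+j$ and $2j$, up to a common shift. By [9, Theorem 7], a near-linear algorithm for 2-Clustering would then compute the $(\min,+)$-convolution of $N$ polynomially bounded integers in $N^{3/2+o(1)}$ time.

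We now derive a lower bound from the following case of the hypothesis in [16].

**Hyperclique Hypothesis.** *There is no $\delta>0$ for which a word RAM can decide, in $O(M^{4-\delta})$ time, whether a 3-uniform hypergraph on $M$ vertices has four vertices all of whose triples are edges.*

For $\xi\in\mathbb Z^4$ and $l=0,\dots,3$, let

$$\lambda_l(\xi)=\sum_{r=0}^3(l-r)\xi_r .$$

These four numbers form a progression, and $\lambda_l$ does not depend on $\xi_l$. This encoding of hypercliques is classical [11]. To pack many copies of it into a short interval, we adapt an example with two cyclically shifted copies, given for matrix multiplication by Cohn, Kleinberg, Szegedy and Umans [7]. Let

$$(q_0,q_1,q_2,q_3)=(17,19,23,29),\qquad q=\prod_r q_r=215441,\qquad \kappa=\prod_r(q_r-1)=177408 .$$

**Lemma 6 (Packing Lemma).** *For every $k\ge1$ there are sets $\mathcal B_\sigma\subseteq\{0,\dots,q^k-1\}^4$, indexed by $\sigma\in\{0,1\}^k$, with the following properties.*

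1. *Each $\mathcal B_\sigma$ has $\kappa^k$ elements and is a Cartesian product of four sets of size at most $28^k$.*
2. *For each $l$ and each $\xi\in\mathcal B_\sigma$, the number $\lambda_l(\xi)$ determines $\sigma$ and all $\xi_r$ with $r\ne l$.*
3. *Let $\mathcal B=\bigcup_\sigma\mathcal B_\sigma$. If a progression has $z_l\in\lambda_l(\mathcal B)$ for all $l$, then a single $\xi\in\mathcal B$ satisfies $z_l=\lambda_l(\xi)$ for all $l$.*

*Proof.* First let $k=1$. Put $\Gamma_r=\{jq/q_r:1\le j<q_r\}$ and

$$\mathcal B_\sigma=\Gamma_\sigma\times\Gamma_{1+\sigma}\times\Gamma_{2+\sigma}\times\Gamma_{3+\sigma},$$

with subscripts modulo 4. For $\xi\in\mathcal B_\sigma$ we have

$$\lambda_l(\xi)\equiv(l-r)\xi_r\pmod{q_{r+\sigma}}.\tag{9}$$

Among the four primes, only $q_{l+\sigma}$ divides $\lambda_l(\xi)$. So the residue of $\lambda_l(\xi)$ modulo $q$ already determines $\sigma$, and then, by (9), every $\xi_r$ with $r\ne l$.

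Next suppose that $z_l=\lambda_l(\xi^{(l)})$, with $\xi^{(l)}\in\mathcal B_{\sigma_l}$, form a progression *modulo $q$*, of difference $\delta$. If $q_r$ divided two terms, it would divide all four. But it can only divide $z_r$ and $z_{r-1}$. Hence $l\mapsto l+\sigma_l$ is injective modulo 4, which forces all $\sigma_l$ to equal one value $\sigma$.

Modulo $q_{r+\sigma}$ we now have $z_r\equiv0$, and so $z_l\equiv(l-r)\delta$. By (9), the three numbers $\xi^{(l)}_r$ with $l\ne r$ are congruent to $\delta$. As they lie in $\Gamma_{r+\sigma}$, they coincide. Their common values define $\xi\in\mathcal B_\sigma$ with $\lambda_l(\xi)=z_l$ as integers.

For general $k$ and $\sigma=(\sigma(0),\dots,\sigma(k-1))$, let $\mathcal B_\sigma=\sum_{e=0}^{k-1}q^e\mathcal B_{\sigma(e)}$. Property 1 holds because all digits are below $q$. Properties 2 and 3 follow by induction: apply the statements above modulo $q$ to the lowest digits, subtract their contribution, and divide by $q$. In property 3 the subtracted numbers form an integer progression, so the quotients do too. □

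**Theorem 5.** *Under the Hyperclique Hypothesis, neither 2-Clustering nor the full version of 2-SCC-2 can be solved in $O(n^{1.04})$ time in the plane under $\ell_1$-norm, even for polynomially bounded integer coordinates.*

*Proof.* Suppose that 2-Clustering has such an algorithm. Take a 3-uniform hypergraph with vertex set $V$, where $|V|=M\ge56$, and let $k=\lfloor\log_{56}M\rfloor$. Split $V$ into $2^k$ nearly equal parts $V_\sigma$. Since $28^k\le M/2^k$, each $V_\sigma\times V^3$ is covered by $O(M^4/(2\kappa)^k)$ Cartesian products whose sides are no larger than the corresponding sides of $\mathcal B_\sigma$.

Process these products in rounds, taking one for each $\sigma$ in every round. Label the vertices on each side of a product by distinct elements of the corresponding side of $\mathcal B_\sigma$. Set $\omega_l(\lambda_l(\xi))=0$ whenever the three coordinates of $\xi\in\mathcal B_\sigma$ other than $\xi_l$ label an edge, and set $\omega_l=1$ elsewhere. By Lemma 6, a progression of weight zero exists exactly when one of the current products contains a hyperclique.

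We have $|\lambda_l(\xi)|\le6q^k$. After a shift, a round is thus an instance of Minimum Progression with $N=O(q^k)$ and $U=1$. By property 2 it can be built in $O(kq^k)$ time, and by Theorem 4 it can be solved in $O(q^{1.04k})$ time. The total time is

$$O\Big(M^4\big(q^{1.04}/(2\kappa)\big)^k\Big).$$

Since $q^{0.04}<1.64<2\kappa/q$, this is $O(M^{4-\delta})$ for some $\delta>0$, contrary to the hypothesis. □

*Remark 2.* Repeated points are not essential in Theorem 5. Multiply the integer coordinates by $4n^2$ and add $i$ to the abscissa of the $i$-th point. The points become distinct and every scaled weight changes by at most $n^2$, so rounding recovers the original optimum.

## 8 Conclusions

Size-constrained 2-clustering in the Manhattan plane has complexity $\Theta(n\log n)$ in the algebraic computation tree model, and the upper bound is attained in linear space with lists and balanced trees. The algorithms of [4, 15] handle one size and all sizes within the same bound. Under the Hyperclique Hypothesis, the second task is harder by a polynomial factor.

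We have not tried to optimize the exponent $1.04$, and we do not determine the exact exponent of the unconstrained problem. The Configuration Theorem also relies on centroids being coordinate-wise medians. It would be interesting to know whether a prescribed size can be handled in near-linear time for squared Euclidean distances too.
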